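# The Exact Cost of Persistent Plug-and-Play in Passivity-Based Distributed Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In passivity-based distributed optimization, links and agents can be removed and restored without a global initialization, and the network converges once these changes stop. We ask how far the estimates can stray if the changes never stop. For heterogeneous, strictly passive agents and proportional-integral controllers that hold their state while disconnected, we prove boundedness for every dwell time $\tau>0$. The bound is of order $\tau^{-\kappa}$, where $\kappa$ depends only on the communication structure. Under a joint connectivity condition, this order is attained for almost all quadratic objectives when their minimizers may move in a bounded set. If a 2-edge-connected graph with $N$ agents and $K$ links loses at most one link at a time, then $\kappa=K-N+1+\frac12\mathrm{cac}$, where $\mathrm{cac}$ is the largest number of cycles in a cactus subgraph. Without a dwell time, the estimates can diverge even though the objectives are fixed and the graph is always connected. Finally, we give two local design requirements, each of which ensures boundedness under arbitrary switching.

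**Index Terms.** Distributed optimization, passivity, open multi-agent systems, switched systems, dwell time

## I. Introduction

Distributed optimization algorithms with proportional-integral (PI) action go back to [2]. Jane-Soneira, Muller, Strehle and Hohmann [1] place the integrators in controllers between the agents and derive local passivity requirements for convergence. No global initialization is needed, so agents may leave and rejoin. Their theorems concern a fixed configuration and therefore describe the behavior after the last change.

Persistent changes are a different matter, because the equilibrium values of the integrators depend on the configuration even when the optimizer does not. Several works address related situations. Integrators placed at the agents allow convergence over switching graphs, at the price of a global initialization [3]. Saddle-point dynamics for linear programs converge if link failures are followed by sufficiently long connected periods [4]. For a related least-squares flow, disjoint equilibrium sets and the resulting oscillations are observed in [5]. In open multi-agent systems, decentralized gradient descent, which has no integrators, remains bounded when objectives are replaced arbitrarily within a suitable class [6]. Error bounds for an open version of ADMM are obtained in [7], assuming among other things a bounded variation of the fixed-point sets.

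The general boundedness results for switched systems with multiple equilibria in [8], [9] require input-to-state stable modes or an asymptotically stable linear part. Neither property holds here, since disconnected integrators and flows around cycles are undamped. The closest result that admits undamped directions concerns projections: orbits of relaxed projections onto finitely many affine subspaces of a Euclidean space are bounded [10], [11], and the same holds for polyhedra [12]. We borrow from this work the idea of organizing the estimates along nested subspaces. However, a PI network exchanges energy between its states before dissipating it, and this makes the dwell time decisive. The resulting growth is akin to parameter drift in adaptive control [13].

To our knowledge, it has not been established whether the networks of [1] remain bounded under persistent switching, or how a bound would depend on the topology.

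*Contributions:* We define an exponent $\kappa$ from the kernels of the communication matrices and prove a bound of order $\tau^{-\kappa}$ for heterogeneous nonlinear agents (Theorem 5). We prove a matching lower bound when objectives may be replaced as in [6], and a lower bound for fixed objectives (Theorem 10). For single link failures, we express $\kappa$ through two graph invariants (Theorem 11). In particular, each additional link costs at least a further factor $1/\tau$. Lastly, we show that feedthrough in the agents, or a reset in the controllers, removes the dependence on $\tau$ (Theorem 15).

Section II states the problem. Sections III and IV contain the upper and lower bounds. Section V evaluates the exponent, Section VI gives the local design requirements, and Section VII concludes.

*Notation:* The Euclidean norm is $|\cdot|$, and $1_N$ is the vector of ones. For a subspace $\mathcal S$, the orthogonal projection is $P_{\mathcal S}$, and $|z|_{\mathcal S}=|z-P_{\mathcal S}z|$ is the distance to $\mathcal S$. The letters $c,C$ denote positive constants that may change between occurrences. They may depend on the network and its agents, but not on time, the initial state, the switching signal or $\tau$. For decision variables in $\mathbb R^n$, communication matrices and subspaces are lifted by the Kronecker product, which we suppress.

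## II. Problem Formulation and Preliminaries

### A. Agent and Controller Dynamics

Each agent $i\in\{1,\dots,N\}$ has an objective $f_i(t,\cdot):\mathbb R^n\to\mathbb R$ that is $m_i$-strongly convex with an $M_i$-Lipschitz gradient. As in [6], the objective may be replaced over time, provided that its minimizer stays in a fixed ball. The unconstrained agents proposed in [1] are

$$\dot x_i=-\alpha_i\nabla f_i(t,y_i)+\alpha_iu_i,\qquad y_i=x_i+\gamma_iu_i,\tag{1}$$

with $\alpha_i>0$ and $\gamma_i\ge0$. The output $y_i$ estimates the minimizer $\mathrm y^*$ of $\sum_if_i$.

The controllers $k\in\mathcal C=\{1,\dots,K\}$ are attached through a matrix $R\in\mathbb R^{N\times K}$ with nonzero columns $r_k$ and $\ker R^\top=\operatorname{span}\{1_N\}$. The standard example is the incidence matrix of a connected graph. A *configuration* is the set $\sigma\subseteq\mathcal C$ of connected controllers, and $R_\sigma$ is $R$ with all other columns set to zero. The controllers of [1] then read

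$$\dot z_k=\beta_k\zeta_k,\quad d_k=z_k+\beta_k\zeta_k,\qquad \zeta=R_\sigma^\top y,\quad u=-R_\sigma d,$$

with $\beta_k>0$. A disconnected controller thus receives no input and holds its state. The alternative of erasing the state is treated in Section VI. Replacing $r_k$ by $\sqrt{\beta_k}\,r_k$ and $z_k$ by $z_k/\sqrt{\beta_k}$ gives

$$\dot z=\zeta=R_\sigma^\top y,\qquad u=-R_\sigma(z+\zeta).\tag{2}$$

The upper bounds need only the following local properties.

**Assumption 1.** For each agent, whose state $x_i$ may have any finite dimension, there are a storage function with $c|x_i|^2\le W_i(x_i)\le C|x_i|^2$ and a constant matrix $G_i$ such that, along all trajectories,

$$\dot W_i\le u_i^\top y_i-c(|x_i|^2+|y_i|^2)+C,\tag{3}$$

$$|u_i-G_i\dot x_i|\le C(1+|x_i|+|y_i|).\tag{4}$$

Condition (3) is strict passivity up to a constant, and (4) is a relative degree condition. Solutions are understood to be locally absolutely continuous on $[0,\infty)$. For (1) and (2) they exist, since the closed loop is globally Lipschitz.

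**Proposition 2.** *The agents (1) fulfill Assumption 1 if $0\le\gamma_i<2/M_i$.*

*Proof.* Omit the index, and take $G=\alpha^{-1}I$ and $W=|x|^2/(2\alpha)$. The vector $g_0=\nabla f(t,0)$ is bounded, which gives (4). For $g=\nabla f(t,y)-g_0$, we have $y^\top g\ge m|y|^2$ and $|g|^2\le My^\top g$. Hence

$$\dot W=(y-\gamma u)^\top(u-g-g_0)\le u^\top y-\tfrac\gamma2|u|^2-\big(1-\tfrac{\gamma M}2\big)m|y|^2-x^\top g_0 .$$

Since $|x|^2\le2|y|^2+2\gamma^2|u|^2$, Young's inequality yields (3). ∎

### B. Problem Formulation and Main Idea

Fix a family $\mathcal F$ of at least two admissible configurations. A switching signal $\sigma:[0,\infty)\to\mathcal F$ is right-continuous and has finitely many switches on bounded intervals. It has *dwell time* $\tau$ if every maximal interval of constancy has length at least $\tau$. The problem is to determine the worst-case size of the trajectories as $\tau\to0$.

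Write $\mathcal N_\sigma=\ker R_\sigma$. Distinct configurations have distinct kernels, because the $k$th unit vector lies in $\mathcal N_\sigma$ exactly when $k\notin\sigma$.

**Definition 3.** A *flat* is an intersection of one or more kernels $\mathcal N_\sigma$, $\sigma\in\mathcal F$. For a flat $\mathcal S$, let $\mathcal F(\mathcal S)=\{\sigma\in\mathcal F\mid\mathcal S\subseteq\mathcal N_\sigma\}$. A *step* $\mathcal S\succ\mathcal T$ is a pair of flats $\mathcal S\supsetneq\mathcal T$ with no flat strictly between them. The step is *reversible* if some $v\in\mathcal S\setminus\mathcal T$ satisfies

$$0\in\operatorname{conv}\{R_\sigma v\mid\sigma\in\mathcal F(\mathcal T)\setminus\mathcal F(\mathcal S)\}.\tag{5}$$

Reversible steps have weight $3/2$, and irreversible steps have weight $1$. The *exponent* $\kappa$ is the largest total weight of a chain $\mathcal S_0\succ\mathcal S_1\succ\cdots$.

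Scaling the columns of $R$ by positive numbers does not change $\kappa$, so the gains $\beta_k$ play no role.

*Main idea:* The following heuristic explains the weights. A component of $z$ in $\mathcal S$ is conserved by the configurations in $\mathcal F(\mathcal S)$ and is invisible to the agents. Suppose that these configurations can produce estimates of size $\varrho$. A pulse of a further configuration, of duration $\theta$, adds about $\theta\varrho$ to the hidden component and removes a fraction $\theta^2$ of it. Repetition with $\theta=\tau$ builds it up to $\varrho/\tau$. Under (5), several pulses can cancel each other and imitate a duration $\theta\ll\tau$, at an additional loss $\tau^3$. The amplification $\theta/(\theta^2+\tau^3)$ is then of order $\tau^{-3/2}$ at best. The amplified component drives the next step of the chain.

**Example 1.** Consider a cyclically oriented triangle in which at most one link fails. The circulation $v=(1,1,1)^\top$ spans $\ker R$. Failure of link $k$ gives $R_\sigma v=-r_k$, and $r_1+r_2+r_3=0$. Hence the step $\ker R\succ\{0\}$ is reversible.

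We will use three linear estimates. By equivalence of norms,

$$|z|_{\mathcal N_\sigma}\le C|R_\sigma z|,\qquad |z|_{\mathcal S\cap\mathcal T}\le C(|z|_{\mathcal S}+|z|_{\mathcal T})\tag{6}$$

for all configurations and flats. For an irreversible step $\mathcal S\succ\mathcal T$, compactness of the simplex and of the unit sphere of $\mathcal S\cap\mathcal T^\perp$ gives

$$\Big|\sum_\sigma\lambda_\sigma R_\sigma v\Big|\ge c\,|v|_{\mathcal T}\sum_\sigma\lambda_\sigma\qquad(v\in\mathcal S,\ \lambda_\sigma\ge0),\tag{7}$$

where the sums run over $\mathcal F(\mathcal T)\setminus\mathcal F(\mathcal S)$. For $n>1$, these estimates apply coordinatewise.

## III. Boundedness for Every Positive Dwell Time

In this section, Assumption 1 holds. Define

$$V=\sum_iW_i+\tfrac12|z|^2,\qquad V_{\mathcal S}=V-\tfrac12|P_{\mathcal S}z|^2=\sum_iW_i+\tfrac12|z|_{\mathcal S}^2 .$$

By (2), $P_{\mathcal S}z$ is constant while $\sigma\in\mathcal F(\mathcal S)$. Moreover, $u^\top y=-z^\top\zeta-|\zeta|^2$, so that in every configuration

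$$\dot V\le C-c(|x|^2+|y|^2).\tag{8}$$

### A. Estimates on a Time Window

Inequality (8) contains no dissipation in $z$. The next proposition recovers information on $z$ from the motion of the agents.

**Proposition 4.** *Let $1\le t-s\le2$, $\hat z=z(t)$ and $D=1+\int_s^t(|x|^2+|y|^2)$.*

*(a) It holds that $cD\le V(s)-V(t)+C$. For $r\in[s,t]$, we have $V(t)\le V(r)+C$ and $|z(r)-\hat z|^2\le CD$.*

*(b) For disjoint subintervals of $[s,t]$ with lengths $l_j$ and constant configurations $\sigma_j$,*

$$\sum_jl_j^3\,|\hat z|^2_{\mathcal N_{\sigma_j}}\le CD .$$

*(c) Let $\mathcal S\succ\mathcal T$ be irreversible. Suppose that $\sigma\in\mathcal F(\mathcal T)$ on $[t_1,t_2)\subseteq[s,t]$, and let $T$ be the time spent there outside $\mathcal F(\mathcal S)$. Then*

$$T|\hat z|_{\mathcal T}\le C\big(\sqrt D+|x(t_1)|+|x(t_2)|+|\hat z|_{\mathcal S}\big).$$

*Proof.* Part (a) follows from (8) and $|\dot z|\le C|y|$. With $G=\operatorname{diag}\{G_i\}$, (2), (4) and (a) give

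$$G\dot x=-R_\sigma\hat z+e,\qquad\int_s^t|e|^2\le CD.\tag{9}$$

For (b), multiply (9) by $\varphi(r)=(r-r_0)(r_0+l-r)$ on a subinterval $J=[r_0,r_0+l]$ and integrate by parts:

$$\frac{l^3}6R_\sigma\hat z=\int_J(\varphi e+\dot\varphi\,Gx).$$

Since $|\varphi|,|\dot\varphi|\le l$, the Cauchy–Schwarz inequality yields $l^3|R_\sigma\hat z|^2\le C\int_J(|e|^2+|x|^2)$. Summing and using (6) proves (b).

For (c), put $v=P_{\mathcal S}\hat z$. Integration of (9) bounds $\big|\int_{t_1}^{t_2}R_\sigma v\big|$ by the right-hand side in (c). By (7), this quantity is at least $cT|v|_{\mathcal T}$. Finally, $|\hat z|_{\mathcal T}\le|v|_{\mathcal T}+|\hat z|_{\mathcal S}$ and $T\le2$. ∎

### B. The Upper Bound

Let $\kappa(\mathcal S)$ be the largest weight of a chain ending at $\mathcal S$, which is zero for maximal flats. Let $\Lambda\ge2$ be a large parameter, on which $c$ and $C$ do not depend until it has been fixed. Set

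$$\Gamma_{\mathcal S}=\Lambda^{1+\operatorname{codim}\mathcal S}\,\tau^{-2\kappa(\mathcal S)},\qquad\Phi_{\mathcal S}=\tfrac12|P_{\mathcal S}z|^2+\Gamma_{\mathcal S},\qquad\Phi=\max\{V,\max_{\mathcal S}\Phi_{\mathcal S}\}.\tag{10}$$

For $\tau\le1$ and flats $\mathcal T\subsetneq\mathcal S$, Definition 3 implies

$$\Gamma_{\mathcal T}\ge\begin{cases}\Lambda\tau^{-2}\Gamma_{\mathcal S}&\text{if }\mathcal S\succ\mathcal T\text{ is an irreversible step},\\ \Lambda\tau^{-3}\Gamma_{\mathcal S}&\text{otherwise}.\end{cases}\tag{11}$$

Wherever $\Phi=\Phi_{\mathcal S}$, we have

$$V_{\mathcal S}\le\Gamma_{\mathcal S},\qquad\Phi-V\le\Gamma_{\mathcal S},\qquad|z|^2_{\mathcal T}\ge\Gamma_{\mathcal T}\ \text{ for all flats }\mathcal T\subsetneq\mathcal S.\tag{12}$$

The first two inequalities follow from $0\le\Phi_{\mathcal S}-V=\Gamma_{\mathcal S}-V_{\mathcal S}$. The third follows from $\Phi_{\mathcal T}\le\Phi_{\mathcal S}$, which gives $\frac12|z|_{\mathcal T}^2\ge\Gamma_{\mathcal T}-\Gamma_{\mathcal S}\ge\frac12\Gamma_{\mathcal T}$.

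**Theorem 5.** *Let agents fulfilling Assumption 1 be interconnected by (2). For every $\tau\in(0,\frac12]$ and every switching signal with dwell time $\tau$,*

$$\sup_{t\ge0}|(x,z)(t)|\le C\big(|(x,z)(0)|+\tau^{-\kappa}\big).$$

*Proof.* Divide the intervals of constancy into *pieces* with lengths in $[\tau,1]$, and call their endpoints grid times. We claim that, for $\Lambda$ sufficiently large independently of $\tau$, there is no grid time $t\ge1$ at which $\Phi$ strictly exceeds its values at all earlier grid times. Together with (8), the claim gives $V\le V(0)+C+\max_{\mathcal S}\Gamma_{\mathcal S}$ at all times, and hence the theorem.

Suppose that $t$ is such a time. Choose a grid time $s$ with $1\le t-s\le2$ and use the notation of Proposition 4. Choose also $t_1\in[s,s+\frac14]$ with $|x(t_1)|^2\le4D$. Let $\mathcal N$ be the intersection of the kernels of all configurations used on $[s,t)$. Proposition 4(b), applied to the pieces, and (6) yield

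$$|\hat z|_{\mathcal N}^2\le C\tau^{-3}D.\tag{13}$$

*Case 1: $\Phi(t)=\Phi_{\mathcal S}(t)$ for a flat $\mathcal S$.* Since $V(s)\le\Phi(s)<\Phi(t)$, (12) and Proposition 4(a) give

$$D+|x(t)|^2+|\hat z|_{\mathcal S}^2\le C\Gamma_{\mathcal S}.$$

The configuration of the last piece is not in $\mathcal F(\mathcal S)$, since otherwise $\Phi_{\mathcal S}$ would have had the same value at the preceding grid time. Thus $\mathcal T=\mathcal S\cap\mathcal N$ is strictly smaller than $\mathcal S$. By (12), (6) and (13),

$$\Gamma_{\mathcal T}\le|\hat z|_{\mathcal T}^2\le C\tau^{-3}\Gamma_{\mathcal S}.$$

For large $\Lambda$, (11) forces $\mathcal S\succ\mathcal T$ to be an irreversible step. Apply Proposition 4(c) on $[t_1,t)$, where the last piece ensures $T\ge\tau$. This gives $\Gamma_{\mathcal T}\le|\hat z|^2_{\mathcal T}\le C\tau^{-2}\Gamma_{\mathcal S}$, contradicting (11).

*Case 2: $\Phi(t)=V(t)$.* Now $V(s)<V(t)$, so $D\le C$. Take $r\in[s,t)$ and a flat $\mathcal S\subseteq\mathcal N_{\sigma(r)}$. The function $\Phi_{\mathcal S}$ is constant from $r$ to the next grid time, so $\Phi_{\mathcal S}(r)\le\Phi(t)=V(t)\le V(r)+C$. Consequently,

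$$\Gamma_{\mathcal S}\le V_{\mathcal S}(r)+C\le C\big(1+|x(r)|^2+|\hat z|_{\mathcal S}^2\big).\tag{14}$$

Choose $t_2\in[t-\frac14,t]$ with $|x(t_2)|\le C$. The switching times cut $[t_1,t_2)$ into $p\le3/\tau$ intervals. Some configuration $\sigma_0$ occupies a total time of at least $1/(2|\mathcal F|)$ there. By Hölder's inequality, the cubes of the lengths of its intervals sum to at least $c/p^2$. Proposition 4(b) thus gives

$$|\hat z|_{\mathcal S}\le Cp\qquad\text{for }\mathcal S=\mathcal N_{\sigma_0}.$$

Since $D\le C$, there is a time $r$ with $\sigma(r)=\sigma_0$ and $|x(r)|\le C$. Hence (14) yields $\Gamma_{\mathcal S}\le Cp^2\le C\tau^{-2}$. For large $\Lambda$, this forces $p\ge6$ and, by (11), it forces $\mathcal S$ to be a maximal flat. In particular, $\mathcal F(\mathcal S)=\{\sigma_0\}$ and $\mathcal N\subsetneq\mathcal S$.

Next, (14) at $t_1$ and (13) give

$$\Gamma_{\mathcal N}\le C(1+|\hat z|_{\mathcal N}^2)\le C\tau^{-3}.$$

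By (11), $\mathcal S\succ\mathcal N$ is an irreversible step. The $p-2$ interior intervals have length at least $\tau$, and at least $\lfloor(p-2)/2\rfloor\ge p/4$ of them carry a configuration other than $\sigma_0$. Proposition 4(c) gives $p\tau|\hat z|_{\mathcal N}\le Cp$. Therefore $\Gamma_{\mathcal N}\le C\tau^{-2}$, again contradicting (11). ∎

For the agents (1), $|y|\le C|(x,z)|$, so the bound also covers the estimates.

## IV. Sharpness of the Exponent

In this section, we take $n=1$, the agents (1) with $\gamma_i=0$ and arbitrary $\alpha_i>0$, and

$$f_i(t,\mathrm y)=\tfrac12h_i\mathrm y^2-b_i(t)\mathrm y,\qquad h_i>0 .$$

With $\xi=(x,z)$, $H=\operatorname{diag}\{h_i\}$ and $\alpha=\operatorname{diag}\{\alpha_i\}$, the closed loop is

$$\dot\xi=A_\sigma\xi+\begin{bmatrix}\alpha b\\0\end{bmatrix},\qquad A_\sigma=\begin{bmatrix}-\alpha(H+R_\sigma R_\sigma^\top)&-\alpha R_\sigma\\R_\sigma^\top&0\end{bmatrix}.\tag{15}$$

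We treat two cases together. For *varying objectives*, $b$ is piecewise constant with $|b|\le1$, and we put $b^0=0$. For *fixed objectives*, $b\equiv b^0$ is prescribed.

**Assumption 6.** Any two distinct $\sigma,\sigma'\in\mathcal F$ satisfy $\ker R_{\sigma\cup\sigma'}^\top=\operatorname{span}\{1_N\}$.

For graphs, this says that any two configurations together form a connected graph.

### A. Attainable States

A *word* is a finite sequence of configurations with positive durations. It is admissible if all durations are at least $\tau$. Under configurations in $\mathcal F(\mathcal S)$, the component of $\xi$ in $\mathcal X_{\mathcal S}=\mathbb R^N\times\mathcal S^\perp$ obeys (15) on its own, and the remaining component is constant.

**Definition 7.** The set $\mathcal K_{\mathcal S}$ consists of the points of $\mathcal X_{\mathcal S}$ that can be approached arbitrarily closely, from every initial state in $\mathcal X_{\mathcal S}$, by admissible words in $\mathcal F(\mathcal S)$ and permitted inputs $b$.

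This set depends on $\tau$. It is closed, and it is invariant under such words and inputs.

It is also nonempty. For $b=0$, the energy $\frac12(x^\top\alpha^{-1}x+|z|^2)$ has derivative at most $-x^\top Hx$. It is conserved on an interval only if $x\equiv0$, in which case $z$ is constant and $R_\sigma z=0$. Hence the word that applies each configuration of $\mathcal F(\mathcal S)$ for one time unit is a strict contraction of $\mathcal X_{\mathcal S}$ in the energy norm. Its fixed point $\xi^0_{\mathcal S}$ for the input $b^0$ belongs to $\mathcal K_{\mathcal S}$ for all $\tau\le1$.

The next proposition shows that a large state can be made visible in any prescribed direction.

**Proposition 8.** *Let Assumption 6 hold, let $q\in\mathbb R^N\setminus\{0\}$, and let $\mathcal S$ be a flat with $|\mathcal F(\mathcal S)|\ge2$. For almost every $h\in\mathbb R^N_{>0}$, there is a finite list of words in $\mathcal F(\mathcal S)$, independent of $\tau$, with the following property. For each $\xi\in\mathcal X_{\mathcal S}$, one of these words, applied with $b=0$, leads from $\xi$ to a state with $|q^\top x|\ge c|\xi|$.*

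The proof is given in the Appendix.

### B. Amplification Along One Step

For each step $\mathcal S\succ\mathcal T$, fix a unit vector $v\in\mathcal U=\mathcal S\cap\mathcal T^\perp$ and a configuration $\sigma_1\in\mathcal F(\mathcal T)\setminus\mathcal F(\mathcal S)$. If the step is reversible, use (5) to choose them so that

$$\sum_{j=1}^p\lambda_jR_{\sigma_j}v=0,\qquad\lambda_j\ge2,\quad\sigma_j\in\mathcal F(\mathcal T)\setminus\mathcal F(\mathcal S).\tag{16}$$

Call $q=R_{\sigma_1}v$ the *direction* of the step. It is nonzero, because $\mathcal S\cap\mathcal N_{\sigma_1}=\mathcal T$.

**Proposition 9.** *Let $\mathcal S\succ\mathcal T$ have weight $w$ and direction $q$. Suppose that, for all small $\tau$, there are $\xi=(x,z)$ and $\xi'=(x',z')$ in $\mathcal K_{\mathcal S}$ with*

$$|q^\top(x-x')|\ge c\varrho,\qquad\varrho=1+|\xi|+|\xi'|.\tag{17}$$

*Then, for all small $\tau$, the set $\mathcal K_{\mathcal T}$ contains a point of norm at least $c\varrho\tau^{-w}$.*

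*Proof.* Identify $\mathcal U$ with $\{0\}\times\mathcal U$, so that $\mathcal X_{\mathcal T}=\mathcal X_{\mathcal S}\oplus\mathcal U$. Let $\mathcal Y=P_{\mathcal U}\mathcal K_{\mathcal T}$ and $Z=\sup_{\eta\in\mathcal Y}|\eta|$. It suffices to show $Z\ge c\varrho\tau^{-w}$, and we may assume $Z<\infty$.

Words in $\mathcal F(\mathcal S)$ leave the $\mathcal U$-component unchanged and can steer the other component towards $\xi$ or $\xi'$. Hence $\xi+\eta$ and $\xi'+\eta$ belong to $\mathcal K_{\mathcal T}$ for all $\eta\in\mathcal Y$. If $\Psi$ is the flow of an admissible word in $\mathcal F(\mathcal T)$ with input $b^0$, then the map $\eta\mapsto P_{\mathcal U}\Psi(\xi+\eta)$ sends $\mathcal Y$ into itself, and likewise for $\xi'$.

Consider the row vector $\ell=[\,0\ \ v^\top]$. It vanishes on $\mathcal X_{\mathcal S}$ and satisfies $\ell A_\sigma=[\,(R_\sigma v)^\top\ \ 0\,]$. Since $\ell$ is bounded on $\mathcal Y$, we have the following fact.

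(∗) If a map of $\mathcal Y$ into itself changes $\ell$ everywhere by a fixed number $a$, up to an error of at most $\varepsilon$, then $|a|\le\varepsilon$.

Note also that, over a time of order $\tau$, the input $b^0$ contributes only $O(\tau^2)$ to $z$.

*Weight $1$.* Apply $\sigma_1$ for a time $\tau$. Then

$$\ell\,\Psi(\xi+\eta)=\ell\eta+\tau q^\top x+O\big(\tau^2(\varrho+Z)\big).$$

By (∗), $|q^\top x|\le C\tau(\varrho+Z)$, and the same holds for $x'$. With (17), this gives $Z\ge c\varrho/\tau$ for small $\tau$.

*Weight $3/2$.* Put $\theta=\tau^{3/2}$. Let $\Psi_\pm$ be the flows of the words $\sigma_1,\dots,\sigma_p,\sigma_p,\dots,\sigma_1$, in which each occurrence of $\sigma_1$ lasts $\lambda_1\tau\pm\theta$ and each other $\sigma_j$ lasts $\lambda_j\tau$. These words are admissible. Because they are symmetric, as in Strang splitting [14], expanding the exponentials gives the linear parts

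$$L_\pm=I+B_\pm+\tfrac12B_\pm^2+O(\tau^3),\qquad B_\pm=\tau\bar A\pm2\theta A_{\sigma_1},\qquad\bar A=2\sum_j\lambda_jA_{\sigma_j}.$$

By (16), $\ell\bar A=0$. With $\mu=\ell A_{\sigma_1}\bar A$ and $\theta^2=\tau^3$, we obtain

$$\ell L_\pm=\ell\pm2\theta\,\ell A_{\sigma_1}\pm\theta\tau\mu+O(\tau^3).$$

Define $\eta_1=P_{\mathcal U}\Psi_+(\xi+\eta)$ and $\eta_2=P_{\mathcal U}\Psi_-(\xi'+\eta_1)$. Then

$$\begin{aligned}\ell\eta_1&=\ell\eta+2\theta q^\top x+\theta\tau\mu\eta+O(\tau^2\varrho+\tau^3Z),\\ \ell\eta_2&=\ell\eta_1-2\theta q^\top x'-\theta\tau\mu\eta_1+O(\tau^2\varrho+\tau^3Z).\end{aligned}$$

Since $\eta_1-\eta=O(\tau(\varrho+Z))$, the terms containing $\mu$ cancel up to the stated error. Applying (∗) to $\eta\mapsto\eta_2$ and using (17) gives

$$c\tau^{3/2}\varrho\le C(\tau^2\varrho+\tau^3Z).$$

Hence $Z\ge c\varrho\tau^{-3/2}$ for small $\tau$. ∎

### C. The Lower Bound

**Theorem 10.** *Let Assumption 6 hold. For almost every $h\in\mathbb R^N_{>0}$, system (15) has the following properties.*

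*(i) For all sufficiently small $\tau$ and every initial state, there are a switching signal with dwell time $\tau$ and a piecewise constant $b$ with $|b|\le1$ such that*

$$\limsup_{t\to\infty}|y_1(t)-y_2(t)|\ge c\,\tau^{-\kappa}.$$

*(ii) Fix $b\equiv b^0$. Let $\mathcal S_0$ be a flat such that the configurations in $\mathcal F(\mathcal S_0)$ have no common equilibrium, and let a chain starting at $\mathcal S_0$ have weight $\kappa'$. Then the conclusion of (i) holds for this constant $b$, with $\kappa'$ in place of $\kappa$.*

*Proof.* Exclude the null sets of Proposition 8 for the finitely many flats, for the directions of all steps, and for $q=(1,-1,0,\dots,0)^\top$. Take $\tau$ so small that all the words in the resulting lists are admissible. Let $\mathcal S_0\succ\dots\succ\mathcal S_J$ be a chain of weight $\kappa$ in case (i), and the given chain in case (ii). Let $\kappa_j$ be the weight of its first $j$ steps. We prove:

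$(\mathrm A_j)$ The set $\mathcal K_{\mathcal S_j}$ contains a point at distance $\delta_j\ge c\tau^{-\kappa_j}$ from $\xi^0_{\mathcal S_j}$.

In case (i), we start with $j=1$. Let $q$ be the direction of the first step and $\xi'=\xi^0_{\mathcal S_0}=0$. Starting from zero, apply a configuration of $\mathcal F(\mathcal S_0)$ with $b=q/|q|$ for a short fixed time. Since $q^\top\alpha q>0$, the resulting point $\xi$ satisfies (17). Proposition 9 gives $(\mathrm A_1)$.

In case (ii), some configuration of $\mathcal F(\mathcal S_0)$ moves $\xi^0_{\mathcal S_0}$. Applying it for a short fixed time gives $(\mathrm A_0)$. Here $|\mathcal F(\mathcal S_0)|\ge2$, because every single configuration has an equilibrium: minimize $\sum_if_i(x_i)$ subject to $R_\sigma^\top x=0$ and take a Lagrange multiplier for $z$. For $j\ge1$, the inequality $|\mathcal F(\mathcal S_j)|\ge2$ is automatic.

Now assume $(\mathrm A_j)$ with $j<J$, and let $q$ be the direction of the next step. Select the word of Proposition 8 for the difference of the two points in $(\mathrm A_j)$, and apply it to both points with input $b^0$. The images $\xi,\xi'\in\mathcal K_{\mathcal S_j}$ satisfy $|q^\top(x-x')|\ge c\delta_j$ and $c\delta_j\le\varrho\le C(1+\delta_j)\le C\delta_j$. Thus (17) holds, and Proposition 9 gives $(\mathrm A_{j+1})$, since $\xi^0_{\mathcal S_{j+1}}$ does not depend on $\tau$.

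At $j=J$, the same use of Proposition 8 with $q=(1,-1,0,\dots,0)^\top$ yields a point of $\mathcal K_{\mathcal S_J}$ with $|x_1-x_2|\ge c\tau^{-\kappa_J}$. By Definition 7, it can be approached from every state, and hence at arbitrarily late times. ∎

Under Assumption 6, Theorems 5 and 10(i) show that the worst-case disagreement is of exact order $\tau^{-\kappa}$.

## V. The Exponent for Link Failures and Agent Departures

Let $R$ be the incidence matrix of a simple, 2-edge-connected graph with link set $\mathcal C$. For $\mathcal H\subseteq\mathcal C$, the space of circulations on $\mathcal H$ is

$$\mathcal Z(\mathcal H)=\{z\mid Rz=0,\ z_k=0\text{ for }k\notin\mathcal H\}.\tag{18}$$

A *cactus* is a graph, not necessarily connected, in which every link lies on at most one cycle. Let $\operatorname{cac}(\mathcal H)$ be the largest number of cycles of a cactus contained in $\mathcal H$.

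Single link failures correspond to $\mathcal F=\{\mathcal C\}\cup\{\mathcal C\setminus\{k\}\mid k\in\mathcal C\}$. All these configurations are connected, so Assumption 6 holds and switching does not affect the optimizer.

**Theorem 11.** *For single link failures, every $\mathcal Z(\mathcal H)$ is a flat, and the largest weight of a chain starting there is $\dim\mathcal Z(\mathcal H)+\frac12\operatorname{cac}(\mathcal H)$. Moreover,*

$$\kappa=K-N+1+\tfrac12\operatorname{cac}(\mathcal C).$$

*Proof.* We first determine the flats. The kernels are $\mathcal Z(\mathcal C)$ and $\mathcal N_k=\{z\mid Rz=z_kr_k\}$, $k\in\mathcal C$. They all have dimension $K-N+1$. Since distinct columns of $R$ are linearly independent,

$$\mathcal Z(\mathcal C)\cap\mathcal N_k=\mathcal Z(\mathcal C\setminus\{k\}),\qquad\mathcal N_k\cap\mathcal N_l=\mathcal Z(\mathcal C\setminus\{k,l\})\quad(k\ne l).$$

Thus the flats are the $\mathcal N_k$ and the $\mathcal Z(\mathcal H)$.

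The only step from $\mathcal N_k$ leads to $\mathcal Z(\mathcal C\setminus\{k\})$. Up to scaling and addition of an element of the latter space, $v$ in (5) is the $k$th unit vector. Every configuration other than $\mathcal C\setminus\{k\}$ maps it to $r_k$, so the step is irreversible. Replacing $\mathcal N_k$ by $\mathcal Z(\mathcal C)$ therefore does not decrease the weight of a chain, and it suffices to prove the first assertion.

We may assume that each set $\mathcal H$ is the union of its cycles. Then $\mathcal F(\mathcal Z(\mathcal H))$ consists of $\mathcal C$ and the sets $\mathcal C\setminus\{k\}$ with $k\notin\mathcal H$. If $\mathcal H\subsetneq\mathcal H'$ and $k\in\mathcal H'\setminus\mathcal H$, the flat $\mathcal Z(\mathcal H'\setminus\{k\})$ contains $\mathcal Z(\mathcal H)$ and has codimension one in $\mathcal Z(\mathcal H')$. Hence a step $\mathcal Z(\mathcal H')\succ\mathcal Z(\mathcal H)$ lowers the dimension by one, and each $v\in\mathcal Z(\mathcal H')\setminus\mathcal Z(\mathcal H)$ is nonzero on every link of $\mathcal H'\setminus\mathcal H$.

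The vectors in (5) are $-v_kr_k$, $k\in\mathcal H'\setminus\mathcal H$. A vanishing convex combination gives a nonzero circulation on $\mathcal H'\setminus\mathcal H$. Conversely, the unit circulation around a cycle in $\mathcal H'\setminus\mathcal H$ satisfies (5), with equal weights on that cycle. Thus the step is reversible exactly when $\mathcal H'\setminus\mathcal H$ contains a cycle.

It remains to count the reversible steps. A maximal chain starting at $\mathcal Z(\mathcal H)$ corresponds to sets $\emptyset=\mathcal H_0\subset\mathcal H_1\subset\dots\subset\mathcal H$ with $\dim\mathcal Z(\mathcal H_j)=j$. Suppose that there are cycles $O_a\subseteq\mathcal H_{j_a}\setminus\mathcal H_{j_a-1}$ for $j_1<\dots<j_p$, and put $\mathcal O_a=O_1\cup\dots\cup O_a$ and $\mathcal O_0=\emptyset$. Then

$$\mathcal Z(\mathcal O_a)\subseteq\mathcal Z(\mathcal H_{j_a}),\qquad\mathcal Z(\mathcal O_a)\cap\mathcal Z(\mathcal H_{j_a-1})=\mathcal Z(\mathcal O_{a-1}).$$

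It follows that $\dim\mathcal Z(\mathcal O_p)\le p$. This space is therefore spanned by the circulations around the link-disjoint cycles $O_1,\dots,O_p$. Hence $\mathcal O_p$ has no other cycles, and $p\le\operatorname{cac}(\mathcal H)$.

Conversely, adding the cycles of a cactus one at a time gives one reversible step per cycle, and the resulting chain can be extended up to $\mathcal Z(\mathcal H)$. ∎

**Corollary 12.** *Consider single link failures and fixed objectives in (15), with $h$ as in Theorem 10. Let agent $i$ satisfy $\nabla f_i(\mathrm y^*)\ne0$, and let $\mathcal H$ be the set of links not incident to $i$. Then Theorem 10(ii) applies with*

$$\kappa'=\dim\mathcal Z(\mathcal H)+\tfrac12\operatorname{cac}(\mathcal H).$$

*If $\mathcal H$ contains a cycle, then from every initial state some switching signal makes $|y_1-y_2|$ unbounded.*

*Proof.* The family $\mathcal F(\mathcal Z(\mathcal H))$ contains $\mathcal C$ and all $\mathcal C\setminus\{k\}$ with $k$ incident to $i$. A common equilibrium would satisfy $x=\mathrm y^*1_N$ and $Rz=R_{\mathcal C\setminus\{k\}}z$. Thus $z_k=0$ for all these $k$, which implies $\nabla f_i(\mathrm y^*)=-(Rz)_i=0$, a contradiction. Theorem 11 now gives the first claim.

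If $\kappa'>0$, concatenate finite segments of the signals from Theorem 10(ii) for a sequence $\tau_j\to0$. Let the $j$th segment last at least one time unit and end with $|y_1-y_2|\ge\frac c2\tau_j^{-\kappa'}$. ∎

The divergence occurs even if the network starts at an optimal equilibrium. Table I lists some values.

**Table I.** Exponents for single link failures

| Graph | Exact exponent $\kappa$ | Lower bound for fixed objectives |
|---|---|---|
| Ring | $3/2$ | not provided by Corollary 12 |
| Four agents and five links [1, Example 1] | $5/2$ | $3/2$ (with $i=2$) |
| Complete graph | $\binom{N-1}2+\frac12\lfloor\frac{N-1}2\rfloor$ | $\binom{N-2}2+\frac12\lfloor\frac{N-2}2\rfloor$ |

For the last two rows, note that a simple cactus with $p$ cycles has at least $3p$ and at most $N-1+p$ links. Triangles sharing one agent attain $p=\lfloor(N-1)/2\rfloor$.

**Remark 13.** A largest cactus subgraph of a connected graph has $N-1+\operatorname{cac}(\mathcal C)$ links, and finding this number is NP-hard [15] (see also [16]). Since $\operatorname{cac}$ is additive over 2-edge-connected components, computing $\kappa$ is NP-hard as well.

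**Remark 14.** Suppose instead that at most one agent at a time leaves, losing all its links and running on its own. The union of two distinct configurations misses at most one link, so Assumption 6 holds and $\kappa$ is again exact. The circulation spaces of all induced subgraphs are flats. For the complete graph, deleting agents one by one therefore gives $\kappa\ge N-2$.

## VI. Local Design Requirements for Arbitrary Switching

The amplification requires controllers that keep their state, and agents that respond to a short pulse only through integration. Removing either feature eliminates it.

**Theorem 15.** *Let Assumption 1 hold, together with one of the following requirements.*

*(i) Every agent satisfies $u_i^\top y_i\ge c|u_i|^2-C(1+|x_i|^2)$.*

*(ii) Every controller sets its state to zero whenever it is disconnected.*

*Then $\sup_{t\ge0}|(x,z)(t)|\le C(1+|(x,z)(0)|)$ for every switching signal.*

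*Proof.* Use (10) with $\tau=1$ and $\Lambda$ large. Then (12) holds, and $\Gamma_{\mathcal T}\ge\Lambda\Gamma_{\mathcal S}$ for $\mathcal T\subsetneq\mathcal S$.

(i) By (2) and (6), $|z|^2_{\mathcal N_\sigma}\le C(|u|^2+|\zeta|^2)$. The requirement implies $|u|^2\le C(1+|x|^2+|y|^2)$, so (8) yields $\dot V\le C-cV_{\mathcal N_\sigma}$. We show that, almost everywhere, each function attaining the maximum in $\Phi$ has nonpositive derivative.

If $\Phi=V$, then $V_{\mathcal N_\sigma}\ge\Gamma_{\mathcal N_\sigma}\ge\Lambda$, so $\dot V\le0$. If $\Phi=\Phi_{\mathcal S}$ and $\sigma\in\mathcal F(\mathcal S)$, then $\dot\Phi_{\mathcal S}=0$. If $\Phi=\Phi_{\mathcal S}$ and $\sigma\notin\mathcal F(\mathcal S)$, then (6) and (12), with $\mathcal T=\mathcal S\cap\mathcal N_\sigma$, give $|z|^2_{\mathcal N_\sigma}\ge(c\Lambda-C)\Gamma_{\mathcal S}$. Using $V_{\mathcal S}\le\Gamma_{\mathcal S}$, we obtain

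$$\dot\Phi_{\mathcal S}=-u^\top y-|\zeta|^2-(z-P_{\mathcal S}z)^\top\zeta\le-c(|u|^2+|\zeta|^2)+C\Gamma_{\mathcal S}\le0 .$$

Hence $\Phi$ is nonincreasing.

(ii) In (10), use the subspaces (18), which are defined for any $R$ and are closed under intersection, in place of the flats. Resets only decrease $V$. By (8), it suffices to show $\Phi(t)\le\Phi(t-1)$ for integers $t\ge1$.

Let $\mathcal H$ be the set of controllers connected throughout $[t-1,t]$. Add to $D$ the squared norms of all values erased in $(t-1,t]$. Then $cD\le V(t-1)-V(t)+C$ still holds. For $k\in\mathcal H$, the state $z_k$ varies by at most $C\sqrt D$ on the window. For $k\notin\mathcal H$, it is always within $C\sqrt D$ of zero or of an erased value, so $|z_k|\le C\sqrt D$. Thus (9) holds on the whole window with the constant matrix $R_{\mathcal H}$. The proof of Proposition 4(b) gives $|R_{\mathcal H}\hat z|^2\le CD$, and therefore $|z|^2_{\mathcal Z(\mathcal H)}\le CD$ throughout the window.

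The projection $P_{\mathcal Z(\mathcal H)}z$ is constant on the window. Choosing $r$ with $|x(r)|^2\le D$, we obtain

$$V_{\mathcal Z(\mathcal H)}(t)\le V_{\mathcal Z(\mathcal H)}(r)+C\le CD.\tag{19}$$

Suppose that $\Phi(t)>\Phi(t-1)$. If $\Phi(t)=V(t)$, then $D\le C$, and (19) contradicts $V_{\mathcal Z(\mathcal H)}(t)\ge\Lambda$. If $\Phi(t)=\Phi_{\mathcal S}(t)$, then $D\le C\Gamma_{\mathcal S}$. Moreover, $\mathcal S\not\subseteq\mathcal Z(\mathcal H)$, because $\Phi_{\mathcal S}$ has increased. For $\mathcal T=\mathcal S\cap\mathcal Z(\mathcal H)$, (12), (6) and (19) give $\Lambda\Gamma_{\mathcal S}\le|\hat z|^2_{\mathcal T}\le C\Gamma_{\mathcal S}$, again a contradiction. ∎

The agents (1) with $0<\gamma_i<2/M_i$ fulfill requirement (i), since $u_i^\top y_i=\gamma_i|u_i|^2+u_i^\top x_i$. The feedthrough that was introduced in [1] for directed communication thus also protects against persistent switching. Neither requirement needs additional communication or changes the optimal equilibrium estimates.

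## VII. Conclusion

Passivity-based PI networks with held controller states are bounded for every positive dwell time. Under joint connectivity and with varying objectives, their worst-case disagreement is of exact order $\tau^{-\kappa}$. For single link failures, $\kappa$ is the cycle rank plus half the largest number of cycles in a cactus subgraph. Agent feedthrough or controller resets remove this growth.

For fixed objectives, we have given upper and lower bounds but have not determined the exact exponent. The lower bounds use adversarial signals, and all constants depend on the network. Random failures, constraints and directed communication are not covered.

## References

[1] P. Jane-Soneira, C. Muller, F. Strehle, and S. Hohmann, "Passivity-based local design conditions for global optimality in distributed convex optimization," arXiv:2503.09854, 2025.

[2] J. Wang and N. Elia, "Control approach to distributed optimization," *Proc. Allerton Conf.*, 2010.

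[3] M. Li, G. Chesi, and Y. Hong, "Input-feedforward-passivity-based distributed optimization over jointly connected balanced digraphs," arXiv:1905.03468, 2019.

[4] D. Richert and J. Cortés, "Robust distributed linear programming," arXiv:1409.7140, 2014.

[5] Y. Liu, C. Lageman, B. D. O. Anderson, and G. Shi, "An Arrow–Hurwicz–Uzawa type flow as least squares solver for network linear equations," arXiv:1701.03908, 2017.

[6] J. M. Hendrickx and M. G. Rabbat, "Stability of decentralized gradient descent in open multi-agent systems," *Proc. IEEE CDC*, 2020.

[7] D. Deplano, N. Bastianello, M. Franceschelli, and K. H. Johansson, "Optimization and learning in open multi-agent systems," arXiv:2501.16847, 2025.

[8] S. Veer and I. Poulakakis, "Ultimate boundedness for switched systems with multiple equilibria under disturbances," arXiv:1809.02750, 2018.

[9] M. Della Rossa, L. N. Egidio, and R. M. Jungers, "Stability of switched affine systems: Arbitrary and dwell-time switching," arXiv:2203.06968, 2022.

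[10] R. Aharoni, P. Duchet, and B. Wajnryb, "Successive projections on hyperplanes," *J. Math. Anal. Appl.*, vol. 103, pp. 134–138, 1984.

[11] R. Meshulam, "On products of projections," *Discrete Math.*, vol. 154, pp. 307–310, 1996.

[12] H. H. Bauschke and T. T. Tung, "On a result by Meshulam," arXiv:2506.22553, 2025.

[13] K. S. Narendra and A. M. Annaswamy, "Robust adaptive control in the presence of bounded disturbances," *IEEE Trans. Autom. Control*, vol. 31, 1986.

[14] G. Strang, "On the construction and comparison of difference schemes," *SIAM J. Numer. Anal.*, vol. 5, 1968.

[15] E. S. El-Mallah and C. J. Colbourn, "The complexity of some edge deletion problems," *IEEE Trans. Circuits Syst.*, vol. 35, 1988.

[16] I. Koch, N. Pardal, and V. F. dos Santos, "Edge deletion to tree-like graph classes," *Discrete Appl. Math.*, vol. 348, pp. 122–131, 2024.

## Appendix: Proof of Proposition 8

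Take distinct $\sigma,\sigma'\in\mathcal F(\mathcal S)$, and put

$$\tilde A=\tfrac12(A_\sigma+A_{\sigma'}),\quad\tilde R=\tfrac12(R_\sigma+R_{\sigma'}),\quad Q_0=\tilde R\tilde R^\top,\quad Q_1=\tfrac12(R_\sigma R_\sigma^\top+R_{\sigma'}R_{\sigma'}^\top).$$

By Assumption 6, $\ker Q_0=\operatorname{span}\{1_N\}$.

We first show that, for almost every $h$, no eigenvector $(x,z)$ of $\tilde A$ with eigenvalue $s\in\mathbb C\setminus\{0\}$ satisfies $q^\top x=0$. Such an eigenvector has $x\ne0$ and

$$(s^2\alpha^{-1}+sH+sQ_1+Q_0)x=0.\tag{20}$$

Fix the support $I$ of $x$ and normalize one of its entries to one. Then $(s,x)$ is described by $|I|$ complex parameters, and we claim that they satisfy a nonzero polynomial equation not involving $h$.

If $I$ contains all agents, $q^\top x=0$ is such an equation. Otherwise, $(Q_0)_{ji}\ne0$ for some $j\notin I$ and $i\in I$, since the indicator vector of $I$ would otherwise lie in $\ker Q_0$. Row $j$ of (20) then gives the equation $s(Q_1x)_j+(Q_0x)_j=0$.

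The parameters thus lie in an algebraic set of dimension at most $|I|-1$. The rows $i\in I$ of (20) express $(h_i)_{i\in I}$ as a rational function of them. Hence $(h_i)_{i\in I}$ lies in a proper algebraic subset of $\mathbb C^{|I|}$, whose real points form a null set. We exclude the finite union of the corresponding null sets of $h$.

Now let $\mathcal L$ be the subspace of all $\xi\in\mathcal X_{\mathcal S}$ from which every word in $\mathcal F(\mathcal S)$, including the empty one, leads to $q^\top x=0$ when $b=0$. This subspace is invariant under the linear flows of all configurations in $\mathcal F(\mathcal S)$. It is therefore invariant under their matrices and under $\tilde A$.

By the first part, the restriction of $\tilde A$ to $\mathcal L$ is nilpotent. Its flow does not increase the energy and is therefore bounded, so the restriction is zero. The derivative of the energy along $\tilde A$ is $-x^\top(H+Q_1)x$, which shows that $x=0$ throughout $\mathcal L$. For $(0,z)\in\mathcal L$ and any $\sigma''\in\mathcal F(\mathcal S)$, the vector $A_{\sigma''}(0,z)=(-\alpha R_{\sigma''}z,0)$ also lies in $\mathcal L$. Thus $R_{\sigma''}z=0$ for all such $\sigma''$, so $z\in\mathcal S\cap\mathcal S^\perp$ and $\mathcal L=\{0\}$.

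Consequently, every unit vector of $\mathcal X_{\mathcal S}$ has a word leading to $q^\top x\ne0$. Continuity and compactness of the unit sphere give a finite list of words and a uniform constant $c>0$. ∎
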